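# A Short Proof of the χ² Property of Generalized Tikhonov Regularization for Independent Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear least squares problems with $m$ data, $n$ unknowns and a regularization operator of rank $p$ whose null space meets that of the system matrix only in zero. Mead and Renaut showed that the minimum of the Tikhonov functional has a $\chi^2$ distribution with $m-n+p$ degrees of freedom when the data and model errors are independent, mean zero and Gaussian, and are weighted by (generalized) inverses of their covariances. We give a short, self-contained proof. The minimum is the squared distance from a point to the graph of the system matrix, and one Moore-Penrose identity shows that the coordinates orthogonal to this graph are independent and standard normal. The proof needs no generalized singular value decomposition, normal equations or whitening. Under these assumptions the distribution is exact for all $m$ and $n$, and the regularization operator may have dependent rows.

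*Tikhonov regularization, least squares, χ² distribution, generalized inverse*

AMS classification scheme numbers: 15A09, 65F22, 62J05

## 1. Introduction

We consider an ill-conditioned linear system $A\mathbf{x}\approx\mathbf{b}$, with $A\in\mathbb{R}^{m\times n}$ and noisy data $\mathbf{b}\in\mathbb{R}^m$. Generalized Tikhonov regularization estimates the unknown vector by

$$
\hat{\mathbf{x}}_{\rm rls}=\operatorname{argmin}J(\mathbf{x}),\qquad
J(\mathbf{x})=\|A\mathbf{x}-\mathbf{b}\|^2_{W_{\mathbf{b}}}+\|D(\mathbf{x}-\mathbf{x}_0)\|^2_{W_{\mathbf{x}}},
\tag{1}
$$

where $\|\mathbf{v}\|_W^2=\mathbf{v}^TW\mathbf{v}$. Here $\mathbf{x}_0$ is a fixed prior estimate, the weights $W_{\mathbf{b}}$ and $W_{\mathbf{x}}$ are symmetric positive definite (SPD), and $D$ is a matrix with $n$ columns and rank $p$, often a discrete derivative. Writing $\mathcal{N}$ for the null space, we assume the invertibility condition

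$$
\mathcal{N}(A)\cap\mathcal{N}(D)=\{0\}.
\tag{2}
$$

Mead and Renaut [4, Theorem 3.1] showed that $J(\hat{\mathbf{x}}_{\rm rls})$ is $\chi^2$ with $m-n+p$ degrees of freedom when the errors in $\mathbf{b}$ and $\mathbf{x}_0$ are independent, mean zero and Gaussian, with covariances matched to the weights. Their Newton method for choosing the regularization parameter rests on this theorem. The purpose of this paper is to simplify its proof.

The paper is arranged as follows. Section 2 reviews earlier results and specifies the statistical model. Section 3 gives the theorem and its complete proof, followed by two corollaries. The proof is compared with other arguments in Section 4. Examples which explain the hypotheses are given in Section 5, and conclusions in Section 6.

## 2. Theoretical Background

The prototype is Rao's first fundamental theorem of least squares [6]. For a linear model with $N$ observations, a matrix of rank $r$ and independent standard normal errors, it states that the residual sum of squares is $\chi^2_{N-r}$. The corresponding result for (1) with $D=I_n$ appears in [1, 3].

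Rank deficient penalties were treated in [4], for $m\ge n\ge p$, $D$ of full row rank and large $m$, using the generalized singular value decomposition (GSVD). The same tool was used for the noncentral case by Renaut, Hnětynková and Mead [8], and for underdetermined systems by Vatankhah, Renaut and Ardestani [12].

The ideas which replace the GSVD here are classical. Treating prior information as additional data is the mixed estimation of Theil and Goldberger [11], see also Theil [10], and the $\chi^2$ method is described in terms of an augmented residual in [9, 12]. The view of a linear model as a subspace of an abstract inner product space is that of Kruskal [2]. Projections under seminorms are studied in [5], and the role of generalized inverses for Gaussian quadratic forms in Chapter 9 of [7]. Our contribution is a choice of space in which the hypothesis of [4] can be used exactly as it stands, with no preliminary transformation of the problem.

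### *2.1. The Statistical Model*

Let $\mathbf{x}_*$ be the true parameter vector, and define the data and model errors by

$$
\mathbf{b}=A\mathbf{x}_*+\boldsymbol{\epsilon},\qquad \mathbf{x}_*=\mathbf{x}_0+\boldsymbol{\zeta}.
\tag{3}
$$

They are independent, with $\boldsymbol{\epsilon}\sim N(0,C_{\mathbf{b}})$ and $\boldsymbol{\zeta}\sim N(0,C_{\mathbf{D}})$, where $C_{\mathbf{D}}$ may be singular.

The printed statement in [4] has two misprints. Condition (2) appears with "$\ne$", and the model error is written with $\hat{\mathbf{x}}_{\rm rls}$ in place of $\mathbf{x}_*$. Independence, and the normality of $\boldsymbol{\zeta}$, are implicit there. They enter the proof through the assertion

$$
\mathbf{r}=\mathbf{b}-A\mathbf{x}_0\sim N(0,\;C_{\mathbf{b}}+AC_{\mathbf{D}}A^T).
\tag{4}
$$

Nothing is lost by making them explicit. Replacing $\mathbf{x}$ by $\mathbf{x}+\mathbf{x}_0$ in (1) shows that $\min J$ is a function of $\mathbf{r}$ alone, and our model satisfies (4). The theorem below therefore also gives the distribution of $\min J$ in every other model which satisfies (4). Section 5.2 shows that neither normality nor independence can simply be omitted.

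## 3. The Proof for Generalized Tikhonov Regularization

Apart from counting dimensions, we use two facts. One is Pythagoras' theorem. The other is that a linear image of a normal vector is normal, with distribution determined by its mean and covariance. By convention, $\chi^2_0$ is the point mass at zero.

**Theorem 3.1** *Let $W_{\mathbf{b}}=C_{\mathbf{b}}^{-1}$ and $W_{\mathbf{x}}$ be SPD, let $D$ have rank $p$, and assume (2). Suppose that the errors $\boldsymbol{\epsilon}\sim N(0,C_{\mathbf{b}})$ and $\boldsymbol{\zeta}\sim N(0,C_{\mathbf{D}})$ in (3) are independent, and that $W_{\mathbf{D}}=D^TW_{\mathbf{x}}D$ satisfies*

$$
W_{\mathbf{D}}C_{\mathbf{D}}W_{\mathbf{D}}=W_{\mathbf{D}}.
\tag{5}
$$

*Then $\min J$ has exactly the $\chi^2$ distribution with $k=m-n+p$ degrees of freedom.*

**Proof.** Put $W=\operatorname{diag}(W_{\mathbf{b}},W_{\mathbf{D}})$. The vector $\mathbf{e}=(\boldsymbol{\epsilon},-\boldsymbol{\zeta})$ is normal with mean zero and covariance $C=\operatorname{diag}(C_{\mathbf{b}},C_{\mathbf{D}})$, and by hypothesis $WCW=W$.

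Since $W$ is positive semi-definite with null space $\{0\}\times\mathcal{N}(D)$, the form $\mathbf{u}^TW\mathbf{v}$ is an inner product on $\mathbb{R}^m\times(\mathbb{R}^n/\mathcal{N}(D))$, a space of dimension $m+p$. In this space the graph $G=\{(A\mathbf{x},\mathbf{x}):\mathbf{x}\in\mathbb{R}^n\}$ has dimension $n$, by (2). Let $\mathbf{u}_1,\dots,\mathbf{u}_k\in\mathbb{R}^{m+n}$ represent an orthonormal basis of $G^\perp$.

By (3), $J(\mathbf{x}_*+\mathbf{h})=\|\mathbf{e}-(A\mathbf{h},\mathbf{h})\|_W^2$. Hence $\min J$ is the squared distance from $\mathbf{e}$ to $G$:

$$
\min J=\sum_{i=1}^k z_i^2,\qquad z_i=\mathbf{u}_i^TW\mathbf{e}.
\tag{6}
$$

The $z_i$ are jointly normal with mean zero, and

$$
E(z_iz_j)=\mathbf{u}_i^TWCW\mathbf{u}_j=\mathbf{u}_i^TW\mathbf{u}_j=\delta_{ij}.
\tag{7}
$$

They are therefore independent standard normal variables, and $\min J\sim\chi^2_k$. ■

This contains Theorem 3.1 of [4]. Four further assumptions made there were not used: that $m$ is large, that $m\ge n$, that $D$ has full row rank, and that $C_{\mathbf{D}}W_{\mathbf{D}}C_{\mathbf{D}}=C_{\mathbf{D}}$.

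### *3.1. Noncentral Case*

The same proof gives the extension, considered in [8, 12], in which $\mathbf{x}_0$ is not the mean of $\mathbf{x}_*$.

**Corollary 3.1** *Assume the hypotheses of Theorem 3.1, but with $\boldsymbol{\zeta}\sim N(\boldsymbol{\mu},C_{\mathbf{D}})$. Then $\min J$ is noncentral $\chi^2$ with $k$ degrees of freedom and noncentrality parameter*

$$
c=\min_{\mathbf{h}}\left\{\|A\mathbf{h}\|^2_{W_{\mathbf{b}}}+\|D(\mathbf{h}+\boldsymbol{\mu})\|^2_{W_{\mathbf{x}}}\right\}.
$$

**Proof.** Identity (6) still holds, and the $z_i$ are still jointly normal with covariance $I_k$. The noncentrality parameter $\sum_i(Ez_i)^2$ is the squared distance from $E\mathbf{e}=(0,-\boldsymbol{\mu})$ to $G$, which is $c$. ■

### *3.2. Necessity of the Moore-Penrose Condition*

When $A$ has full column rank, condition (5) cannot be weakened.

**Corollary 3.2** *Assume the hypotheses of Theorem 3.1 other than (5), and let $A$ have rank $n$. Then $\min J\sim\chi^2_k$ if and only if (5) holds.*

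**Proof.** Only necessity remains to be shown. Identity (6) does not depend on (5). If $K$ is the covariance matrix of the $z_i$, then $\min J$ has mean $\operatorname{trace}K$ and variance $2\operatorname{trace}(K^2)$. If these equal $k$ and $2k$, then $\operatorname{trace}((K-I_k)^2)=0$, and so $K=I_k$ by symmetry. Thus every $\mathbf{u}=(\mathbf{a},\mathbf{v})$ orthogonal to $G$ satisfies

$$
0=\mathbf{u}^T(WCW-W)\mathbf{u}=\mathbf{v}^T(W_{\mathbf{D}}C_{\mathbf{D}}W_{\mathbf{D}}-W_{\mathbf{D}})\mathbf{v}.
$$

Orthogonality to $G$ means $A^TW_{\mathbf{b}}\mathbf{a}+W_{\mathbf{D}}\mathbf{v}=0$. Since $A^TW_{\mathbf{b}}$ has rank $n$, this equation has a solution $\mathbf{a}$ for every $\mathbf{v}$. The symmetric matrix $W_{\mathbf{D}}C_{\mathbf{D}}W_{\mathbf{D}}-W_{\mathbf{D}}$ therefore has zero quadratic form, and so vanishes. ■

## 4. Other Proof Techniques: GSVD and Whitening

The proof in [4] solves the normal equations and expresses $\min J$ through the influence matrix. It then uses the GSVD of $[W_{\mathbf{b}}^{1/2}A,\,W_{\mathbf{x}}^{1/2}D]$ to diagonalize both that matrix and the covariance of the weighted residual. None of these steps occurs in Section 3.

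That calculation also takes $C_{\mathbf{D}}$ to be diagonal in the GSVD coordinates, which the two Moore-Penrose conditions do not force. For example, with $W_{\mathbf{D}}=\operatorname{diag}(1,0)$ both conditions hold for $C_{\mathbf{D}}=(1,t)^T(1,t)$ and every $t$. In [12] the off-diagonal blocks are handled by a further block calculation. Equation (7) covers all admissible $C_{\mathbf{D}}$ at once.

The shortest alternative known to us combines mixed estimation [10, 11] with the standard proof of Rao's theorem. Starting from the hypotheses of [4], it has four steps.

1. Cancel $D^T$ and $D$ from (5), using the full row rank of $D$, to obtain $DC_{\mathbf{D}}D^T=W_{\mathbf{x}}^{-1}$.
2. Factor both weights, and check that the whitened error $(W_{\mathbf{b}}^{1/2}\boldsymbol{\epsilon},\,-W_{\mathbf{x}}^{1/2}D\boldsymbol{\zeta})$ has covariance $I_{m+p}$.
3. Rewrite (1) as an ordinary least squares problem, whose stacked matrix has rank $n$ by (2).
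4. Choose an orthonormal basis of the residual space, and compute the covariance of the coordinates of the whitened error in this basis.

Our proof shares the dimension count and the projection of steps 3 and 4, and eliminates steps 1 and 2. The only cost is that vectors are read modulo $\mathcal{N}(D)$. The two steps are unnecessary because $WCW=W$ already says that the covariance of $\mathbf{u}^TW\mathbf{e}$ and $\mathbf{v}^TW\mathbf{e}$ is the inner product of $\mathbf{u}$ and $\mathbf{v}$. Thus the three covariance calculations in steps 1, 2 and 4 reduce to the single line (7), and no weight has to be factored. This saving is more modest than the saving over the GSVD, but it also removes the one step which restricts $D$.

## 5. Examples

### *5.1. A Regularization Operator with Dependent Rows*

Let $m=n\ge3$ and $A=W_{\mathbf{b}}=W_{\mathbf{x}}=I_n$. Take the periodic difference operator $(D\mathbf{x})_i=x_{i+1}-x_i$, with indices modulo $n$, so that $p=n-1$. If $C_{\mathbf{D}}$ is the pseudoinverse of $D^TD$, then (5) holds. For the model of Section 2.1, Theorem 3.1 gives $\min J\sim\chi^2_{n-1}$ directly.

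Here $DC_{\mathbf{D}}D^T$ is singular, so the identity in step 1 of Section 4 is false. That argument would need a further reduction, such as replacing $D$ by a factor of $W_{\mathbf{D}}$ with full row rank.

### *5.2. The Assumptions on the Model Error*

Let $m=n\ge2$, $p=n-1$, $\mathbf{x}_0=0$, $A=W_{\mathbf{b}}=I_n$, $D=[I_p,\,0]$, $W_{\mathbf{x}}=I_p$ and $C_{\mathbf{D}}=\operatorname{diag}(I_p,0)$. Both Moore-Penrose conditions hold, and $k=p$. Minimizing each coordinate separately gives

$$
\min J=\frac12\sum_{i=1}^p b_i^2=2\|D\hat{\mathbf{x}}_{\rm rls}\|_2^2 .
\tag{8}
$$

If $C_{\mathbf{D}}$ were the covariance of $\hat{\mathbf{x}}_{\rm rls}-\mathbf{x}_0$, then (8) would have mean at least $2p$, rather than $p$. This confirms that the model error must refer to $\mathbf{x}_*$.

If independence is omitted, we may take $\boldsymbol{\zeta}=-C_{\mathbf{D}}\boldsymbol{\epsilon}$. Then $\boldsymbol{\zeta}\sim N(0,C_{\mathbf{D}})$, but $\min J=0$.

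If normality is omitted, we may take $\boldsymbol{\zeta}=\eta\mathbf{g}$. Here $\mathbf{g}\sim N(0,C_{\mathbf{D}})$, the scalar $\eta$ is $0$ or $\sqrt2$ with equal probability, and $\eta$, $\mathbf{g}$ and $\boldsymbol{\epsilon}$ are independent. Then $\boldsymbol{\zeta}$ has mean zero and covariance $C_{\mathbf{D}}$. Given $\eta$, however, (8) is distributed as $\frac12(1+\eta^2)\chi^2_p$. As $m\to\infty$, the distribution of $\min J/p$ therefore concentrates at the two points $1/2$ and $3/2$, whereas $\chi^2_p/p$ concentrates at $1$. Large $m$ is thus no substitute for normality.

## 6. Conclusions

For independent mean zero Gaussian errors, with $W_{\mathbf{b}}=C_{\mathbf{b}}^{-1}$ and conditions (2) and (5), the $\chi^2$ property follows from one dimension count and one covariance identity. The invertibility condition gives the graph of $A$ codimension $m-n+p$, and the Moore-Penrose condition makes the coordinates orthogonal to it standard normal. The GSVD remains useful for evaluating $\min J$ repeatedly in the Newton iteration of [4], but it is not needed to find the distribution. A large number of degrees of freedom is needed only when the $\chi^2$ quantiles are approximated by normal ones.
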